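# Iterated frontiers and the least number of objectives in reformulations of multiobjective bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichfelder expressed the induced set of a bilevel problem with $m_1$ lower level objectives and $n_2$ upper level variables as the solution set of a problem with $m_1+n_2$ objectives. We ask how many objectives are necessary if the variables are kept, but arbitrary continuous objectives, compact feasible sets and ordering cones are admitted. For a nonempty bounded semialgebraic set the answer is the number of its nonempty iterated frontiers, the set itself included, apart from one explicit case in which three objectives are needed instead of two. For $m_1\ge2$ and $n_2\ge1$ we show that $m_1+n_2$ is optimal on a $C^2$-open set of box constrained problems. For compact semialgebraic problems the natural ordering achieves this number, whereas in general every cone with interior points can require one more objective. For the solution set of a solvable compact semialgebraic optimistic bilevel problem with $m_2$ upper level objectives, the exact worst case is $m_1+n_2+m_2-1$ objectives, or one fewer if $m_1+n_2$ and $m_2$ are both even.

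**Keywords** Multicriteria optimization · Bilevel optimization · Induced set · Semialgebraic sets · Brouwer degree

**Mathematics Subject Classification** 90C29 · 90C31 · 14P10 · 55M25

## 1 Introduction

A recurring idea in bilevel optimization is to trade the second level for additional objectives (see the survey [9]). Simply combining the objectives of the two levels does not work, see Marcotte and Savard [17]. Fülöp [11] described the feasible set of a linear bilevel problem with $n_2$ upper level variables by at most $n_2+2$ linear objectives. Eichfelder [8, Theorem 4.1] treated nonlinear problems with $m_1$ lower level objectives. She described their feasible set, called the induced set, by $m_1+n_2$ objectives and an ordering cone with empty interior. Löhne [16] also saves an objective in Fülöp's result by changing the cone. Fliege and Vicente [10] and Ruuska et al. [18] describe the solutions of the whole bilevel problem by specially designed order relations.

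To our knowledge, no lower bound on the number of objectives has been given which applies to all nonlinear reformulations. The closest results restrict the admissible objectives. Brockhoff and Zitzler [4] select among given objectives on a finite set. Karzand [13] determines the least number of linear scores which preserve a Pareto set on polyhedral or smooth convex sets. Related inverse questions are studied by Gebken and Peitz [12] for Pareto critical data and by Bolte et al. [3] for bilevel value functions.

Counting dimensions gives no lower bound, because a compact set of any dimension is the set of minimizers of its distance function. Sets of minimal solutions, however, need not be closed [1]. As an illustration, let $y\in[0,1]$ and let the lower level minimize $(z,-z-\xi)$ subject to $0\le\xi\le z\le1$ and $y\xi\le0$. The induced set consists of the feasible points with $y>0,\ \xi=0$ or with $y=0,\ \xi=z$. Its missing limit points form the segment $y=\xi=0$, $0<z\le 1$. This segment misses one limit point of its own, the origin. We obtain three nonempty sets, and it will follow that three objectives are necessary.

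Our main result, Theorem 4.6, states that this count is the least number of objectives for every nonempty bounded semialgebraic set, with one exception. For compact semialgebraic bilevel problems with $m_1\ge2$, $n_2\ge1$ and $m_2$ upper level objectives we derive the following exact worst cases. They are the same for arbitrary cones and for the natural ordering.

| Set to be represented | Number of objectives |
|---|---|
| Induced set | $m_1+n_2$ |
| Induced set, if all lower level solution sets are closed | $\min\{m_1+n_2,\ 2n_2+1\}$ |
| Nonempty solution set, $m_1+n_2$ or $m_2$ odd | $m_1+n_2+m_2-1$ |
| Nonempty solution set, $m_1+n_2$ and $m_2$ even | $m_1+n_2+m_2-2$ |

The first value is attained on an open set of problems, so it is not caused by degeneracy. Without semialgebraicity, the empty interior of Eichfelder's cone cannot always be avoided unless an objective is added. All these statements concern exact representations in the original variables.

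Sects. 2 and 3 fix the notation. In Sect. 4 we prove a topological lower bound and the main result. Sect. 5 contains the upper bounds for bilevel problems, and Sect. 6 the examples which attain them.

## 2 Basic notions for multiobjective problems and semialgebraic sets

Let $X\subset\mathbb R^N$ and $g\colon X\to\mathbb R^k$, and let $K\subset\mathbb R^k$ be a closed pointed convex cone. A vector $u'$ *dominates* $u$ if $u-u'\in K\setminus\{0\}$. A point $x\in X$ is *$K$-minimal* if no element of $g(X)$ dominates $g(x)$. As in [8], the set of these points is written $\mathcal M(g(X),K)$, and its image $E$ under $g$ is the *efficient set*. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$.

We have $\mathcal M(g(X),K)=g^{-1}(E)$, and $E$ has empty interior if $K\neq\{0\}$. If $g(X)$ is compact, then [19, Sect. 3.2]
$$g(X)\subset E+K. \tag{2.1}$$

**Definition 2.1** A *representation* of $S\subset\mathbb R^N$ with $k\geq1$ objectives consists of a compact set $X\subset\mathbb R^N$, a continuous map $g\colon X\to\mathbb R^k$ and a closed pointed convex cone $K$ with $S=\mathcal M(g(X),K)$. The least possible $k$ is denoted by $\nu(S)$, and by $\nu_+(S)$ if $K=\mathbb R^k_+$ is required.

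Clearly $\nu(S)\le\nu_+(S)$. We compare these numbers with an invariant which goes back to Hausdorff's difference hierarchy, see [14, Sect. 22.E].

**Definition 2.2** The *frontier* of a set $A$ is $\operatorname{fr}A=\operatorname{cl}A\setminus A$. Put $S_1=S$ and $S_{j+1}=\operatorname{fr}S_j$. The *depth* $d(S)$ is the number of indices $j$ with $S_j\ne\emptyset$.

By induction,
$$S_j=\operatorname{cl}S_j\cap S\quad(j\text{ odd}),\qquad S_j=\operatorname{cl}S_j\setminus S\quad(j\text{ even}). \tag{2.2}$$
A *chain* of length $l$ for $S$ is a sequence of nonempty sets $A_1,\dots,A_l$ with $A_{j+1}\subset\operatorname{cl}A_j$, where $A_j$ lies in $S$ for odd $j$ and outside $S$ for even $j$. The nonempty sets $S_j$ form a chain, and every chain satisfies $A_j\subset S_j$ by induction. Hence $d(S)$ is the supremum of the lengths of chains.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We use the following facts from [2, Chaps. 2 and 9], with $\dim\emptyset=-1$.

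* Sets defined from semialgebraic sets by first order formulas are semialgebraic. A nonempty semialgebraic set $A$ satisfies $\dim\operatorname{fr}A<\dim A=\dim\operatorname{cl}A$, so its depth is finite. It has finitely many components, and they are path connected.
* *Triangulation.* A compact semialgebraic set is homeomorphic to a finite simplicial complex in such a way that finitely many prescribed semialgebraic subsets become unions of open simplices.
* *Hardt's theorem.* The image of a semialgebraic set $A$ under a coordinate projection has a finite semialgebraic partition into sets $Y$ such that the part of $A$ over $Y$ is homeomorphic, over $Y$, to the product of $Y$ and a fiber.

If $S$ is a union of open simplices of a triangulation, then so is each $S_j$, and each simplex in $S_{j+1}$ is a face of a simplex in $S_j$. Thus there is a chain of length $d(S)$ consisting of open simplices.

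For positive integers $a,b$ put
$$a*b=\begin{cases}a+b-2&\text{if $a$ and $b$ are even},\\ a+b-1&\text{otherwise.}\end{cases}$$
This is the maximum of $l+l'-1$ over all $1\le l\le a$ and $1\le l'\le b$ with $l$ or $l'$ odd. In particular it is monotone in $a$ and $b$. The next lemma counts alternations, as is customary for difference hierarchies (compare [5]).

**Lemma 2.3** *Let $A,B$ be nonempty bounded semialgebraic sets. Then $d(A\times B)\ge d(A)*d(B)$. If they lie in the same space, then $d(A\cap B)\le d(A)*d(B)$.*

*Proof* Take chains of lengths $l$ and $l'$ for $A$ and $B$, where, say, $l$ is odd. Then
$$A_1\times B_1,\dots,A_l\times B_1,\ A_l\times B_2,\dots,A_l\times B_{l'}$$
is a chain for $A\times B$. This proves the first claim.

For the second, assume $d=d(A\cap B)\ge1$. Triangulate $\operatorname{cl}(A\cup B)$ compatibly with $A$ and $B$, and take a chain of simplices $\tau_1,\dots,\tau_d$ for $A\cap B$. Assign each even index $j$ to one of the sets $A,B$ which is disjoint from $\tau_j$. Then $\tau_1$, followed by the pairs $\tau_j,\tau_{j+1}$ for the indices assigned to $A$, is a chain for $A$. Here $\tau_{j+1}$ is omitted if $j=d$. The same holds for $B$. The two lengths add up to $d+1$, and at least one of them is odd. □

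## 3 Basic notions for bilevel problems

Let $G\subset\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $\tilde G\subset\mathbb R^{n_2}$ be compact, and let $X_0=\{(x,y)\in G\mid y\in\tilde G\}$ be nonempty. Let $f\colon G\to\mathbb R^{m_1}$ and $F\colon G\to\mathbb R^{m_2}$ be continuous, with closed pointed convex ordering cones $K^1,K^2\neq\{0\}$. We write $\Psi(y)$ for the set of $K^1$-minimal points of the lower level problem
$$\min_x f(x,y)\quad\text{subject to}\quad(x,y)\in G.$$
The *induced set* and the *solution set* of the optimistic bilevel problem are
$$\Omega=\{(x,y)\mid y\in\tilde G,\ x\in\Psi(y)\},\qquad \Omega^*=\mathcal M(F(\Omega),K^2).$$
We call the problem semialgebraic if all its sets, maps and cones are. Then $\Omega$ and $\Omega^*$ are bounded semialgebraic sets. Unless stated otherwise, $m_1\ge2$ and $n_2,m_2\ge1$.

Eichfelder [8, Theorem 4.1] proved
$$\Omega=\mathcal M\big(\hat f(X_0),K^1\times\{0_{n_2}\}\big),\qquad \hat f(x,y)=(f(x,y),y). \tag{3.1}$$
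Thus $\nu(\Omega)\le m_1+n_2$. If $K^1=\mathbb R^{m_1}_+$, Fülöp's device [11] of appending the objective $-\sum_iy_i$ makes points with different $y$ incomparable in the natural ordering. This gives
$$\nu_+(\Omega)\le m_1+n_2+1. \tag{3.2}$$

## 4 Theoretical results

We start with the lower bound, which needs no semialgebraicity. For a nonzero vector $t$ let $\iota(t)$ be the index of its first nonzero entry. On the cube $Q=[0,1]^r$, $r\ge1$, we also put $\iota(0)=r+1$.

**Definition 4.1** An *$r$-flag* of $S\subset\mathbb R^N$ is a continuous map $\sigma\colon Q\to\mathbb R^N$ such that $\sigma(t)\in S$ if and only if $\iota(t)$ is odd.

The objective map of a representation may identify many points of a flag, but it must separate points with consecutive indices. The next lemma shows that this already prevents a loss of dimension. We use the standard properties of the Brouwer degree [6, Chap. 1].

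**Lemma 4.2** *Let $h\colon Q\to\mathbb R^k$ be continuous, with $h(t)\ne h(t')$ whenever $t,t'\in\partial Q$ and $\iota(t')=\iota(t)+1$. Then $k\ge r$. If $k=r$, there is an open ball $U\subset\mathbb R^r\setminus h(\partial Q)$ with $\deg(h,\operatorname{int}Q,w)\ne0$ for all $w\in U$. In particular $U\subset h(\operatorname{int}Q)$.*

*Proof* Let $Q_j=\{t\in Q\mid\iota(t)\ge j\}$. This is a cube with coordinates $t_j,\dots,t_r$ and relative boundary $\partial Q_j$, and $Q_{r+1}=\{0\}$. For $j\le r$ define
$$\pi_j(w)=\operatorname{dist}(w,h(Q_{j+1}))-\varepsilon_j,\qquad \Phi_j=(\pi_j,\dots,\pi_r)\circ h .$$
We choose $\varepsilon_r,\dots,\varepsilon_1>0$ successively such that $\Phi_j$ has no zero on $\partial Q_j$ and has degree one on $Q_j$ with respect to $0$.

For $j=r$ take $\varepsilon_r<\|h(e_r)-h(0)\|$, where $e_r$ is the last unit vector. Then $\Phi_r(0)<0<\Phi_r(e_r)$.

Now let $j<r$. Let $R$ be the union of the facets of $Q_j$ other than $Q_{j+1}$, and let $Z$ be the compact set of zeros of $\Phi_{j+1}$ in $R$. Since $R\cap Q_{j+1}=\partial Q_{j+1}$, the set $Z$ misses $Q_{j+1}$. So there is $\eta\in(0,1)$ with $t_j>\eta$ on $Z$.

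For $t\in Z$ the hypothesis gives $h(t)\notin h(Q_{j+1}\setminus Q_{j+2})$. Moreover $h(t)$ has distance $\varepsilon_{j+1}>0$ from $h(Q_{j+2})$. Hence the compact sets $h(Z)$ and $h(Q_{j+1})$ are disjoint, and we can choose $\varepsilon_j>0$ with $\pi_j\circ h>0$ on $Z$. On $Q_{j+1}$ we have $\pi_j\circ h<0$.

Thus $\pi_j(h(t))$ and $t_j-\eta$ have the same nonzero sign at every zero of $\Phi_{j+1}$ in $\partial Q_j$. The linear homotopy from $\Phi_j$ to $(t_j-\eta,\Phi_{j+1}(t))$ therefore has no zero on $\partial Q_j$. Neither has the homotopy
$$\big(t_j-\eta,\ \Phi_{j+1}(\lambda t_j,t_{j+1},\dots,t_r)\big),\qquad \lambda\in[0,1].$$
Indeed, a boundary zero would have $t_j=\eta$ and would give the point $(\lambda\eta,t_{j+1},\dots,t_r)\in Z$, contrary to the choice of $\eta$. For $\lambda=0$ we obtain a Cartesian product of two maps of degree one. This completes the induction.

Put $\pi=(\pi_1,\dots,\pi_r)$. As $\pi\circ h$ has degree one, the image of the Lipschitz map $\pi\colon\mathbb R^k\to\mathbb R^r$ contains a neighborhood of $0$. Hence $k\ge r$. For $k=r$ the product formula [6, Theorem 5.1] gives
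$$1=\sum_V\deg(h,\operatorname{int}Q,V)\deg(\pi,V,0),$$
where $V$ runs over the bounded components of $\mathbb R^r\setminus h(\partial Q)$. Take a ball in a component whose summand is nonzero. □

**Theorem 4.3** *Let $S$ have an $r$-flag. If $S=g^{-1}(E)$ for a closed set $X$, a continuous map $g\colon X\to\mathbb R^k$ and a set $E\subset\mathbb R^k$ with empty interior, then $k\ge r+1$. In particular $\nu(S)\ge r+1$.*

*Proof* We have $\sigma(\operatorname{int}Q)\subset S$, hence $\sigma(Q)\subset X$. Lemma 4.2 applies to $h=g\circ\sigma$ and gives $k\ge r$. Equality would imply $U\subset h(\operatorname{int}Q)\subset E$, which is impossible. For the last claim, note that $S$ is not closed, so no representation has $K=\{0\}$. □

The ordering enters only through $\operatorname{int}E=\emptyset$, so the bound holds for nonconvex and nonclosed cones as well. For other connections between continuous preimages and dimension see Schlicht [20].

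For the matching upper bound we reduce every semialgebraic set to a model. Let $\Delta_d=\{t\in\mathbb R^d_+\mid\sum_jt_j=1\}$ and $T_d=\{t\in\Delta_d\mid\iota(t)\text{ is odd}\}$.

**Lemma 4.4** *Let $S$ be a nonempty bounded semialgebraic set of depth $d$. There is a continuous map $b\colon\operatorname{cl}S\to\Delta_d$ with $S=b^{-1}(T_d)$ which maps some $\Sigma\subset\operatorname{cl}S$ homeomorphically onto $\Delta_d$. If $d\ge2$, then $S$ has a $(d-1)$-flag.*

*Proof* Triangulate $\operatorname{cl}S$ compatibly with $S$. Label each open simplex $\tau$ with the largest index $\lambda(\tau)=j$ such that $\tau\subset\operatorname{cl}S_j$. Then $\tau\subset S_{\lambda(\tau)}$, so $\tau\subset S$ exactly if $\lambda(\tau)$ is odd. The faces of $\tau$ have labels at least $\lambda(\tau)$.

Send the barycenter of each $\tau$ to the unit vector $e_{\lambda(\tau)}$ and extend affinely over the barycentric subdivision. This defines $b$. A point $x\in\tau$ lies in a simplex of the subdivision spanned by barycenters of faces of $\tau$, and it has positive weight on the barycenter of $\tau$. Hence $\iota(b(x))=\lambda(\tau)$, which gives $S=b^{-1}(T_d)$.

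Along a chain of simplices $\tau_1,\dots,\tau_d$ the labels do not decrease and alternate in parity. So $\lambda(\tau_j)=j$, and the barycenters of these simplices span the required set $\Sigma$. For $r=d-1\ge1$ a flag is given by
$$\sigma(t)=(b|_\Sigma)^{-1}\Big(\frac{t_1}r,\dots,\frac{t_r}r,\,1-\frac1r\sum_jt_j\Big).\qquad\square$$

**Lemma 4.5** *Let $k=d$ if $d\neq2$, and $k=3$ if $d=2$. There is a $C^\infty$ map $\gamma\colon\mathbb R^d\to\mathbb R^k$ with $\mathcal M(\gamma(\Delta_d),\mathbb R^k_+)=T_d$.*

*Proof* For $d=1$ take $\gamma=0$. Otherwise let $\theta\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and increase strictly on $[0,\infty)$. Put $q=k-1$ and
$$H(u)=\sum_{j\le q,\ j\text{ odd}}\theta(u_j)\,(1+u_{j+1}+\dots+u_q).$$
We consider $H$ where $u_1,\dots,u_{q-1}\ge0$ and $u_q\ge-1/2$. There the brackets are positive and each summand is nondecreasing in $u$. If $u'\le u$ and $H(u')\ge H(u)$, then all summands agree. Consequently,
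$$u'\le u,\quad H(u')\ge H(u),\quad u_j>0,\quad j\text{ odd}\quad\Longrightarrow\quad u'_l=u_l\ \text{ for all }l\ge j. \tag{4.1}$$
Define $\gamma(t)=(u(t),-H(u(t)))$ with
$$u(t)=\begin{cases}(t_1,\dots,t_{d-1})&d\text{ odd},\\ (t_1(1-t_1),\,t_2,\dots,t_{d-2},\,t_{d-1}-t_1/2)&d\ge4\text{ even},\\ (t_1(1-t_1),\,-t_1/2)&d=2.\end{cases}$$

Let $t\in\Delta_d$ and let $j=\iota(t)$ be odd. If $j=d$, or if $d$ is even and $t=e_1$, then $u(t)$ is the least element of $u(\Delta_d)$, so $t$ is minimal. In all other cases $u_j(t)>0$ and the preceding entries vanish. Then $\gamma(t')\le\gamma(t)$ implies $u(t')=u(t)$ by (4.1), and $t$ is again minimal.

Let $j$ be even. If $j<d$, move the weight $t_j$ to the last coordinate. This lowers $u_j$ and changes neither the other entries of $u$ nor $H$, so $\gamma(t)$ is dominated. If $j=d$, then $\gamma(t)=0$ is dominated by $\gamma(e_1)=(0,\dots,0,-1/2,0)$. □

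We can now determine the least number of objectives.

**Theorem 4.6** *Let $S\subset\mathbb R^N$ be nonempty, bounded and semialgebraic. Then*
$$\nu(S)=\nu_+(S)=\begin{cases}3&\text{if $d(S)=2$ and $S$ has no compact component},\\ d(S)&\text{otherwise.}\end{cases}$$
*The value is attained by a $C^\infty$ map $g$ on $\mathbb R^N$ with $S=\mathcal M(g(X),\mathbb R^{\nu(S)}_+)$ for every $X\supset\operatorname{cl}S$.*

*Proof* Let $d=d(S)$. Lemma 4.4 and Theorem 4.3 give $\nu(S)\ge d$.

*Step 1: the general construction.* By a theorem of Whitney, every closed subset of $\mathbb R^N$ is the zero set of a nonnegative $C^\infty$ function. Choose such functions $\rho_0$ for $\operatorname{cl}S$ and $\rho_j$ for $\{x\in\operatorname{cl}S\mid b_j(x)=0\}$, $j=1,\dots,d$. The map
$$a=(\rho_1,\dots,\rho_d)/(\rho_1+\dots+\rho_d)\colon\ \mathbb R^N\to\Delta_d$$
is well defined and smooth. On $\operatorname{cl}S$ it has the same zero entries as $b$. Thus a point $x\in\operatorname{cl}S$ lies in $S$ exactly if $a(x)\in T_d$. Further, $a\circ(b|_\Sigma)^{-1}$ maps each face of $\Delta_d$ into itself. It therefore has degree one, and $a(\Sigma)=\Delta_d$.

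Put $g=\gamma\circ a+\rho_0\mathbf 1$. Then $g(\operatorname{cl}S)=\gamma(\Delta_d)$, and the value of any point outside $\operatorname{cl}S$ is dominated by an element of this set. By Lemma 4.5, the minimal points on any $X\supset\operatorname{cl}S$ are exactly those of $S$. This settles $d\ne2$ and gives three objectives for $d=2$.

*Step 2: $d=2$ and $S$ has a compact component $C$.* The set $C'=\operatorname{cl}S\setminus C$ is compact, because $S\setminus C$ is closed in $S$. It contains $\Sigma$, which is connected and meets $\operatorname{fr}S$. Choose a smooth function $\chi\colon\mathbb R^N\to[0,1]$ with compact support which equals $1$ near $C$ and $0$ near $C'$. Scale $\rho_0$ such that $\rho_0\ge2$ wherever $0<\chi<1$, and put
$$g=(1-\chi)(-a_1,a_1)+\chi\,(0,-1)+\rho_0\mathbf 1 .$$
The values on $\operatorname{cl}S$ are $(0,-1)$ and all $(-s,s)$ with $s\in[0,1]$. The value of any point outside $\operatorname{cl}S$ is dominated by one of these. Among them only $(0,0)$ is dominated, and on $\operatorname{cl}S$ it is taken exactly on $\operatorname{fr}S$. So two objectives suffice.

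*Step 3: a representation with two objectives forces a compact component.* This is clear for $K=\{0\}$. Otherwise a linear change of coordinates gives $K=\mathbb R^2_+$ or $K=\{0\}\times\mathbb R_+$. In both cases the efficient set $E$ is the graph of a function $\omega$ on a set $I\subset\mathbb R$. By (2.1), $I$ has a least element.

The set $I$ also contains the limit $\alpha$ of each increasing sequence $(\alpha_l)$ in $I$. To see this, let $(\alpha,\beta)\in g(X)$ be an accumulation point of $(\alpha_l,\omega(\alpha_l))$. Choose $(\alpha',\beta')\in E$ with $(\alpha,\beta)\in(\alpha',\beta')+K$. For the ray we get $\alpha'=\alpha$ at once. For $\mathbb R^2_+$ the function $\omega$ is decreasing, so $\beta'\le\omega(\alpha_l)$. If $\alpha'<\alpha$, then $(\alpha',\beta')$ would dominate $(\alpha_l,\omega(\alpha_l))$ for large $l$. Hence $\alpha=\alpha'\in I$.

As a continuous image of $S$, the set $E$ has finitely many path components $E_1,\dots,E_q$. They project to disjoint intervals, numbered so that $I_1<\dots<I_q$. By the preceding paragraph, $I_q$ contains its right endpoint. Let $I_i$ be the first interval which does. It contains its left endpoint too: this is the least element of $I$ if $i=1$, and the missing right endpoint of $I_{i-1}$ if $i>1$.

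A path in $E_i$ between the points over the two endpoints covers $E_i$, so $E_i$ is compact. The compact set $g^{-1}(E_i)\subset S$ contains a component of $S$. This component is closed in $S$ and hence compact. □

**Remark 4.7** It is essential that no variables are added. For $x^0\in S$ the set
$$\{(x^0,0)\}\cup\bigcup_{j\text{ odd}}(\operatorname{cl}S_j\setminus\operatorname{cl}S_{j+1})\times\{j\}$$
projects onto $S$, has a closed frontier and has an isolated point. By Theorem 4.6 it can be represented with at most two objectives.

## 5 Upper bounds for bilevel problems

We first consider the induced set. Part (a) below improves (3.2) by one objective for semialgebraic problems, and it does not require $K^1$ to be polyhedral.

**Theorem 5.1** *Let the bilevel problem be semialgebraic.*

(a) *We have $d(\Omega)\le\nu_+(\Omega)\le m_1+n_2$.*

(b) *If $\Psi(y)$ is closed for every $y\in\tilde G$, then also $\nu_+(\Omega)\le2n_2+1$.*

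*Proof* Part (a) follows from (3.1) and Theorem 4.6.

For (b), let $\operatorname{pr}(x,y)=y$, and let $A\neq\emptyset$ be a semialgebraic set with compact fibers. Partition $\operatorname{pr}A$ according to Hardt's theorem. As the fibers are compact, $A\cap\operatorname{pr}^{-1}(Y)$ is closed in $\operatorname{pr}^{-1}(Y)$ for each piece $Y$. A point of $\operatorname{fr}A$ is a limit of points of $A$ over a single piece $Y$, so its projection lies in $\operatorname{fr}Y$. Therefore
$$\dim\operatorname{pr}(\operatorname{fr}A)<\dim\operatorname{pr}A .$$
By (2.2) this applies to every nonempty $\Omega_j$ with odd $j$. For even $j$ we have $\operatorname{pr}\Omega_{j+1}\subset\operatorname{cl}\operatorname{pr}\Omega_j$. Hence $\dim\operatorname{pr}\Omega_{2i}\le n_2-i$ whenever $\Omega_{2i}\ne\emptyset$, and so $d(\Omega)\le2n_2+1$. Since $2n_2+1\ge3$, Theorem 4.6 gives the claim. □

The hypothesis of (b) holds if $K^1=\mathbb R^{m_1}_+$ and the lower level problem is linear for each fixed $y$, since $\Psi(y)$ is then a union of faces of a polytope [7]. It also holds if weakly minimal and minimal points coincide, as assumed in the convergence result [8, Theorem 5.1].

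Next we treat both levels at once.

**Theorem 5.2** *If the bilevel problem is semialgebraic and $\Omega^*\ne\emptyset$, then*
$$\nu_+(\Omega^*)\le(m_1+n_2)*m_2 .$$

*Proof* We have $\Omega^*=\Omega\cap B$ with the bounded semialgebraic set
$$B=\{(x,y)\in X_0\mid F(x,y)\in F(\Omega^*)\}.$$
The efficient set $F(\Omega^*)$ has empty interior, so Lemma 4.4 and Theorem 4.3 give $d(B)\le m_2$. By Lemma 2.3 and Theorem 5.1(a), $d(\Omega^*)\le(m_1+n_2)*m_2$. This number is at least three, and Theorem 4.6 completes the proof. □

## 6 Examples attaining the bounds

The flags in this section all come from one observation. Let $p=\lceil r/2\rceil$, and consider for $c\in\mathbb R^{2p}_+$ the condition
$$\text{there is no } i\in\{1,\dots,p\}\text{ with }c_{2i-1}=0<c_{2i}. \tag{6.1}$$
Suppose that $t\in Q$, $\eta>0$ and
$$c_j=\eta\,(t_1+\dots+t_j)\quad(j\le r),\qquad c_{r+1}>0\ \text{ if $r$ is odd}. \tag{6.2}$$
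Then $c_j>0$ exactly for $j\ge\iota(t)$. So (6.1) holds if and only if $\iota(t)$ is odd.

All lower and upper level problems below use the natural ordering.

### 6.1 An open set of box constrained problems

In the next theorem we also admit $n_2=0$, that is, an ordinary multiobjective problem.

**Theorem 6.1** *Let $m_1\ge2$, $n_2\ge0$ and $n_1=m_1-1$. There are boxes $G,\tilde G$ and a nonempty open set $\mathcal U\subset C^2(G,\mathbb R^{m_1})$ such that for every $f\in\mathcal U$ the induced set has an $(m_1+n_2-1)$-flag. In particular $\nu(\Omega)=m_1+n_2$ for every $f\in\mathcal U$.*

*Proof* Let $r=m_1+n_2-1$ and $p=\lceil r/2\rceil$. Write $x=(s,z)\in\mathbb R\times\mathbb R^{m_1-2}$ and $v=(z,y)\in\mathbb R^{r-1}$. Put
$$J=[-\tfrac14,p+\tfrac14],\qquad J_i=[i-\tfrac14,i+\tfrac14]\quad(i=0,\dots,p),\qquad V_\delta=[-\delta,\delta]^{r-1}.$$

*Step 1: the reference problem.* Choose $P\in C^\infty(\mathbb R)$ with $P(s)=s$ on $J_0$, with $P(s)=(s-i)^2$ on $J_i$ for $i\ge1$, and with $P\ge1/16$ on the rest of $J$. Choose smooth functions $\chi_0,\dots,\chi_p\colon\mathbb R\to[0,1]$ with disjoint supports and $\chi_i=1$ on $J_i$. Set $w_1=0$, $(w_2,\dots,w_r)=v$, and $w_{r+1}=1$ if $r$ is odd. Define $f^0=(z,\varphi,\psi)$ by
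$$\begin{aligned}\varphi(s,v)&=P(s)-2\sum_lz_l+\sum_{i=1}^pw_{2i-1}\chi_i(s),\\ \psi(s,v)&=-s\chi_0(s)-2\sum_lz_l-\sum_{i=1}^pw_{2i}\chi_i(s).\end{aligned}$$
For small $\delta>0$ the following properties hold on $J\times V_{2\delta}$, with uniform margins in all inequalities.

(i) We have $\partial\varphi/\partial z_l<0$ everywhere. For $s\in J_0$ we also have $\partial\varphi/\partial s>0$, $\partial\psi/\partial s<0$ and $\partial\psi/\partial z_l<0$.

(ii) We have $\varphi>1/20$ if $s\notin J_0\cup\dots\cup J_p$, and $\varphi<1/20$ near the origin.

(iii) For $i\ge1$ the function $\varphi(\cdot,v)$ has positive second derivative on $J_i$, and its minimizer $s_i(v)$ on $J_i$ is an interior point.

Let $G=J\times V_\delta$ and $\tilde G=[-\delta,\delta]^{n_2}$. For $s\in J_0$ and $i=1,\dots,p$ define
$$c_{2i-1}(s,v)=\varphi(s_i(v),v)-\varphi(s,v),\qquad c_{2i}(s,v)=\psi(s,v)-\psi(s_i(v),v).$$
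For $f^0$ we have $s_i(v)=i$ and $c_j=w_j-s$. So $(c_1,\dots,c_r)$ is the restriction of a linear isomorphism of $\mathbb R^r$, and $c_{r+1}\ge3/4$ if $r$ is odd.

*Step 2: perturbation.* Let $f$ be $C^2$-close to $f^0$ on $G$. Extend $f-f^0$ to $\mathbb R^r$ with small $C^2$ norm. Then $(s,z,y)\mapsto(s,f_1,\dots,f_{m_1-2},y)$ is a diffeomorphism which is $C^2$-close to the identity and preserves $s$ and $y$. We use it as a change of coordinates.

In the new coordinates $f$ again has the form $(z,\varphi,\psi)$, with $\varphi,\psi$ close in $C^2$ to the functions above. The feasible set lies between $J\times V_{\delta/2}$ and $J\times V_{2\delta}$. Properties (i)–(iii) persist. By the implicit function theorem, the functions $s_i$, and hence the $c_j$, change little in $C^1$. Thus $(c_1,\dots,c_r)$ has a zero near the origin at which it is a local diffeomorphism. Fix a neighborhood $O\subset J_0\times V_{\delta/2}$ of this zero on which the map is a diffeomorphism onto its image, on which $\varphi<1/20$, and on which $c_{r+1}>0$ if $r$ is odd.

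*Step 3: the flag.* We claim that a point $(s,v)\in O$ with $c(s,v)\ge0$ lies in $\Omega$ if and only if (6.1) holds. If $c_{2i-1}=0<c_{2i}$, the value at the feasible point $(s_i(v),v)$ dominates $f(s,v)$.

Conversely, assume (6.1). Let $(s',v')$ be feasible with $v'=(z',y)$ and $f(s',v')\le f(s,v)$. Then $z'\le z$, and (ii) shows that $s'\in J_i$ for some $i$. By (i),
$$\varphi(s',v)\le\varphi(s',v')\le\varphi(s,v), \tag{6.3}$$
and the first inequality is strict unless $z'=z$.

If $i=0$, then (6.3) gives $s'\le s$. As $\psi$ decreases strictly in $s$ and $z$, it follows that $(s',v')=(s,v)$.

If $i\ge1$, then $\varphi(s',v)\ge\varphi(s_i(v),v)=\varphi(s,v)+c_{2i-1}$. Together with (6.3) this forces $z'=z$, $s'=s_i(v)$ and $c_{2i-1}=0$. Now (6.1) gives $c_{2i}=0$, so $f(s',v')=f(s,v)$. The claim is proved.

For small $\eta>0$ let $\sigma(t)$ be the point of $O$ determined by (6.2). Then $\sigma$ is an $r$-flag. Theorem 4.3 and (3.1) give $\nu(\Omega)=r+1$. □

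Polynomial maps are dense in $C^2(G,\mathbb R^{m_1})$, so $\mathcal U$ contains some. Hence Theorem 5.1(a) is sharp. The same examples show that Theorem 5.2 is sharp.

**Corollary 6.2** *For all $m_1\ge2$ and $n_2,m_2\ge1$ there is a box constrained bilevel problem with polynomial objectives and $\nu(\Omega^*)=(m_1+n_2)*m_2$.*

*Proof* Take a polynomial map $f$ from Theorem 6.1, with induced set $\Omega$. If $m_2=1$, let $F=0$. Otherwise apply the theorem again, with $m_2$ objectives and no parameter. This gives a polynomial map $f'$ on a box $G'$ with a set of minimal points $\Omega'$. An $r$-flag yields the chain $\sigma(\{\iota=j\})$, $j=1,\dots,r+1$. So $d(\Omega)\ge m_1+n_2$ and $d(\Omega')\ge m_2$.

Add lower level variables $x'\in G'$ on which $f$ does not depend, and let $F=f'(x')$. Up to the order of the coordinates, the solution set is $\Omega\times\Omega'$. Now apply Lemma 2.3 and Theorems 4.6 and 5.2. □

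### 6.2 Linear lower level problems

The example from the introduction extends to all dimensions and attains the combined bound of Theorem 5.1.

**Theorem 6.3** *For all $m_1\ge2$ and $n_2\ge1$ there is a semialgebraic problem whose lower level is linear for each fixed $y$ and which satisfies $\nu(\Omega)=\min\{m_1+n_2,\,2n_2+1\}$.*

*Proof* Let $r=\min\{m_1+n_2-1,\,2n_2\}$, so that $p=\lceil r/2\rceil\le n_2$. Let $y\in[0,1]^{n_2}$ and $x=(z,\xi)\in[0,1]^{m_1-1}\times\mathbb R^p$. Select $r$ different coordinates $c_1,\dots,c_r$ of $(z,y)$ such that those with odd index belong to $y$. Put $c_{r+1}=1$ if $r$ is odd. The lower level problem is
$$\min_{z,\xi}\ \Big(z,\ -\sum_lz_l-\sum_i\xi_i\Big)\quad\text{subject to}\quad0\le\xi_i\le c_{2i},\quad c_{2i-1}\xi_i\le0\quad(i=1,\dots,p).$$
If (6.1) fails, the point $(z,0)$ can be improved by raising some $\xi_i$. If (6.1) holds and the feasible point $(z',\xi')$ is at least as good, then $z'\le z$. The constraints then force $\xi'=0$, and the last objective gives $z'=z$. So $(z,0)\in\Psi(y)$ exactly if (6.1) holds.

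Now (6.2) with $\eta=1/r$, and with all other coordinates zero, defines an $r$-flag. Theorems 4.3 and 5.1 finish the proof. □

### 6.3 Ordering cones with interior points

Finally we show that Theorem 5.1(a) fails without semialgebraicity, and that (3.2) is then optimal. We need the continuation theorem of Leray and Schauder [15] in the following form. Let $\Gamma\colon Q\times[0,s]\to\mathbb R^r$ be continuous and without zeros on $\partial Q\times[0,s]$, and let $\deg(\Gamma(\cdot,0),\operatorname{int}Q,0)\ne0$. Then a connected set of zeros of $\Gamma$ meets both $Q\times\{0\}$ and $Q\times\{s\}$.

**Theorem 6.4** *For all $m_1\ge2$ and $n_2\ge1$ there is a problem with a $C^\infty$ lower level objective, a compact feasible set and $K^1=\mathbb R^{m_1}_+$ such that every representation of its induced set with $\operatorname{int}K\ne\emptyset$ has at least $m_1+n_2+1$ objectives.*

*Proof* *Step 1: the problem.* Take $r$, $f^0$, $G$, $\tilde G$ and the flag $\sigma^0$ of $f^0$ from the proof of Theorem 6.1. This flag is the restriction of a linear isomorphism, so its $y$-component $y(t)$ is linear and not constant. Choose a dense sequence $(t^l)$ in $\operatorname{int}Q$ with pairwise different values $y(t^l)$. For $\delta_l>0$ consider the compact sets
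$$D_l=\{t\in Q\mid y(t)=y(t^l),\ f^0(\sigma^0(t))\ge f^0(\sigma^0(t^l))-\delta_l\mathbf 1\}.$$
By the case $i=0$ following (6.3), $D_l$ shrinks to $\{t^l\}$ as $\delta_l\downarrow0$. Choose $\delta_l\to0$ such that $D_l\subset\operatorname{int}Q$ and $\operatorname{diam}D_l\to0$.

Add a scalar lower level variable $\xi$. Use the objective $f^0-\xi\mathbf 1$ and the compact feasible set
$$(G\times\{0\})\cup\{(\sigma^0(t^l),\delta_l)\mid l\in\mathbb N\}.$$
Let $\Omega$ be the new induced set and $\sigma(t)=(\sigma^0(t),0)$. For $t\in D_l$ the value of the $l$-th added point dominates that of $\sigma(t)$, since equality would contradict the minimality of $\sigma^0(t^l)$ in the original problem. Hence
$$\sigma(t)\in\Omega\iff\iota(t)\text{ is odd and }t\notin\textstyle\bigcup_lD_l. \tag{6.4}$$
Each $D_l$ lies in a hyperplane. So the points $t$ with $\sigma(t)\in\Omega$ are dense in $Q$, and $\sigma(Q)\subset\operatorname{cl}\Omega$.

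*Step 2: removing one dimension.* Suppose that $(X,g,K)$ represents $\Omega$ with $k\le r+1$ objectives and that $e\in\operatorname{int}K$. Let $E$ be the efficient set. Let $\Pi\colon\mathbb R^k\to\mathbb R^{k-1}$ be linear with kernel $\mathbb Re$. It is injective on
$$W=(g(X)+K)\setminus(g(X)+\operatorname{int}K).$$
Since $E\subset W$ and $g(X)+\operatorname{int}K$ is open, we have $g(\sigma(Q))\subset W$. Put $h=\Pi\circ g\circ\sigma$. Then $h(t)=h(t')$ implies that $\sigma(t)$ and $\sigma(t')$ lie both inside or both outside $\Omega$. The sets $D_l$ miss $\partial Q$, so Lemma 4.2 applies. It gives $k-1=r$ and a ball $U$, of radius $2\varrho$ say, on which $h$ has nonzero degree.

Let $U'$ be the concentric open ball of radius $\varrho$. The set $L=\{l\mid\operatorname{diam}h(D_l)\ge\varrho\}$ is finite. The nonempty open set $h^{-1}(U')$ contains a point $t$ with $\sigma(t)\in\Omega$, and $h(t)$ lies in no $h(D_l)$. So the preimage of $U'\setminus\bigcup_{l\in L}h(D_l)$ is open and nonempty. It therefore contains some $t^{l_0}$.

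*Step 3: following a dominated segment.* By (6.4) and (2.1), the vector $u^0=g(\sigma(t^{l_0}))$ is dominated by some $u^1\in E$. Put $u^s=(1-s)u^0+su^1$ for $s\in[0,1]$. From $u^s\in u^1+K$, $u^0\in u^s+K$ and $u^0\in W$ we get $u^s\in W$. In particular $\ell=\|\Pi u^1-\Pi u^0\|>0$.

Let $s\in(0,1)$ with $s\ell\le\varrho$. We claim that the segment $[\Pi u^0,\Pi u^s]$ lies in a single set $h(D_l)$. The segment lies in $U$, so the continuation theorem applies to $h(t)-\Pi u^\lambda$ with $\lambda\in[0,s]$. It gives a connected set $C\subset\operatorname{int}Q$ which $h$ maps onto the segment. For $t\in C$ the injectivity of $\Pi$ on $W$ gives $g(\sigma(t))=u^\lambda$ for some $\lambda<1$, and this vector is dominated by $u^1$. Thus $C\subset\bigcup_lD_l$ by (6.4). The continuous map $y(t)$ takes at most countably many values on the connected set $C$, so it is constant there. This proves the claim.

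If $\ell>\varrho$, the choice $s=\varrho/\ell$ gives $\Pi u^0\in h(D_l)$ for some $l\in L$, contrary to the choice of $t^{l_0}$. Hence the claim applies to all $s\in[1/2,1)$. Only finitely many sets $h(D_l)$ have diameter at least $\ell/2$, so one of them contains $\Pi u^s$ for a sequence $s\to1$. By compactness it contains $\Pi u^1$. Thus $g(\sigma(t))=u^1\in E$ for some $t\in D_l$, which contradicts (6.4). □

## 7 Conclusion and outlook

The least number of objectives which describes a nonempty bounded semialgebraic set is determined by its iterated frontiers and, at depth two, by the existence of a compact component. For such sets, general cones and merely continuous objectives do no better than the natural ordering with smooth objectives.

The number $m_1+n_2$ in Eichfelder's reformulation cannot be lowered, even after a small perturbation of the data. Her algorithm treats $m_1=m_2=2$ and $n_2=1$. For semialgebraic problems of this size, the worst case is three objectives for the induced set and four for the solution set.

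The objectives in Theorem 4.6 are obtained from a triangulation of the set to be represented. We do not claim that they are cheap to compute or that they preserve convexity. It remains open which numbers are optimal if the new objectives have to be polynomial, and for which problem classes the bound of Theorem 5.2 can be reached by an explicit formula like (3.1).
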